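# Switching and Sampling Costs of Multi-channel Wireless Monitoring Are Additive in Channels and Overlaps

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study learning to assign $p$ sniffers to $K$ channels when each user is heard by at most $d$ sniffers. The guarantees of Le, Szepesvári and Zheng scale with $K(2^p-1)$, the number of channels times the number of overlap patterns. We ask whether these two quantities must multiply, and show that they need not. For $2\le d\le p^{1-\eta}$, with $\eta>0$ fixed, the number of switches necessary and sufficient for $\tilde O(\sqrt n)$ regret in $n$ slots is of order $\big(pK+\min\{p,K\}\binom pd\big)\log\log n$. For larger $d$ we determine it within a factor $O(d)$. Up to factors polynomial in $p$ and $\log n$, the minimax regret over long horizons is at most $(\sqrt K+2^d)\sqrt n$, and the base 2 is optimal. With unrestricted overlap, $2^d$ can be replaced by $(4/3)^{p/2}$.**

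***Index Terms*—Network monitoring, sequential learning, switching costs, minimax regret.**

## I. Introduction

A passive monitoring system listens to a wireless network through *sniffers*, each tuned to one channel at a time. Its aim is to hear as many distinct users as possible. Two sniffers on the same channel may hear the same user, so the system has to learn both where the traffic is and how the sniffers overlap. Retuning interrupts reception and should be rare.

Le, Szepesvári and Zheng [1] model this task with one parameter for each channel and each nonempty set of sniffers, $M=K(2^p-1)$ in all. Their bounds on sampling regret and on switching both carry the factor $M$. They also note that only $K$ *spanner arms*, each placing all sniffers on one channel, reveal every parameter. Spanners are usually poor assignments, however, and exploring with them alone gives worst-case regret of order $n^{2/3}$. To do better, a policy must explore with assignments that are already nearly optimal. How many of these does it need, and must it pay for the overlap patterns again on every channel?

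In this paper, we show that it pays for them on the equivalent of at most $p$ channels, however large $K$ is. In a nearly optimal assignment, a sniffer can have substantial overlap only on one of its $p$ busiest channels. All other overlaps are rare events. Their variance is so small that one initial sweep of the spanners measures them accurately enough for the whole horizon. The resulting policy uses at most $pK+\min\{p,K\}\binom pd$ assignments per epoch for $d\le p/2$, and we give matching lower bounds for $d\le p^{1-\eta}$. For sampling regret the overlap term is different. It is governed by $4^d$ in place of $\binom pd$, and a network built from a Reed–Solomon code shows that this rate is exact.

Section II reviews earlier work and Section III sets up the problem. The policy is given in Section IV and the lower bounds in Section V. Section VI lists what remains open. Full proofs are in the appendices.

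## II. Related Work

Sniffer-channel assignment with known statistics is NP-hard [2]. The learning model is due to Arora, Szepesvári and Zheng [3], and switching costs were added in [1]. The guarantee in [1] is instance dependent and needs no horizon. Its sampling term is proportional to $M\log n$ times a squared inverse gap, and its switching term is proportional to $M\log\log n$. We study guarantees that hold uniformly over instances, with a known horizon. An adversarial monitoring model is treated in [4].

General methods for linear bandits give regret $\sqrt{Mn}$ in $O(\log\log n)$ batches, with about $M$ arms per batch, up to logarithms and factors polynomial in $p$ [5], [6]. Bounded overlap reduces $M$ to $K\sum_{b=1}^d\binom pb$, which is still a product.

For unstructured bandits, the $\log\log n$ switching rate appears in [7]. The epoch schedule and the exponents $1/(2-2^{-r})$ used below come from work on batched and switching-constrained bandits [8], [9]. Our lower bound follows the interval arguments of this literature, including [10]. What is new here is the number of switches that each improvement of the exponent costs. Side observations with switching costs have been studied for adversarial losses [11], [12], where the rates are different.

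We use several standard tools: a design argument of Kiefer–Wolfowitz type and the divergence decomposition [5], and median-of-means estimation [13]. Lemma 1 adapts the familiar fact that each of $p$ agents in a matching problem needs only its $p$ best options. Distributions that agree on small intersections but differ on a union come from approximate inclusion–exclusion [14] and bounded indistinguishability [15]. Graphs of polynomials are a standard family of sets with small intersections [16].

## III. Problem Formulation

Let $p,K\ge2$ and $2\le d\le p$, and write $[p]=\{1,\dots,p\}$. The *audience* of a user is the set of sniffers that hear it. Audiences have size at most $d$, so $d=p$ is the unrestricted model. A sniffer hears at most one user at a time, so the audiences active on one channel in one slot are disjoint. Slots are i.i.d., with arbitrary dependence inside a slot. An *instance* is a distribution for one slot.

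### A. Assignments and payoffs

An assignment $a\in[K]^p$ places the set $S_k(a)=\{i:a_i=k\}$ on channel $k$. A *component* is a pair $c=(k,B)$ with $\emptyset\ne B\subseteq[p]$. Let $Y_c$ indicate that all sniffers of $B$ would hear the same user on channel $k$, and let $\theta_c=\mathbb E Y_c$. The number of users that a set $S$ hears on channel $k$ is

$$x_k(S)=\sum_{\emptyset\ne B\subseteq S}(-1)^{|B|+1}Y_{k,B}.\tag{1}$$

The payoff is $X(a)=\sum_kx_k(S_k(a))$. Its mean is $\mu(a)$, and the gap of $a$ is $\Delta(a)=\max\mu-\mu(a)$.

### B. Feedback and regret

Assignment $a$ *observes* $(k,B)$ if $B\subseteq S_k(a)$. The feedback consists of $Y_c$ for all observed components, as in [1, Eq. (2)]. Thus users can be matched within a slot but carry no identity across slots.

The sampling regret is $R_n=\mathbb E\sum_{t\le n}\Delta(a(t))$, where $a(t)$ is played in slot $t$. A *switch* occurs when $a(t+1)\ne a(t)$. The total regret of [1] is $R_n$ plus a constant times the expected number of switches, and we bound the two parts separately. Define

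$$w=\max_{1\le b\le d}\binom pb,\qquad W=pK+\min\{p,K\}(w-p),\qquad \alpha_r=\frac1{2-2^{-r}},$$

$$\Gamma=\begin{cases}p^3(K+4^d),&d<p,\\ p^3\big(K+(4/3)^p\big),&d=p.\end{cases}$$

For example, with $p=d=6$ and $K\ge6$ we have $M=63K$ and $W=6K+84$.

### C. Spanners and rare overlaps

Spanner $k$ is the assignment $(k,\dots,k)$. Let $\delta_i(a)$ indicate that, under $a$, sniffer $i$ hears a user that another sniffer on its channel also hears. For each $i$, rank the channels by decreasing $\theta_{k,\{i\}}$, with ties broken in a fixed way.

*Lemma 1:* If $a_i$ is not among the first $p$ channels of sniffer $i$, then $\mathbb E\delta_i(a)\le\Delta(a)$.

*Proof.* The other $p-1$ sniffers leave one of these $p$ channels empty, say $k$. Moving $i$ there raises the mean payoff by

$$\theta_{k,\{i\}}-\big(\theta_{a_i,\{i\}}-\mathbb E\delta_i(a)\big)\ge\mathbb E\delta_i(a).$$

No change can raise it by more than $\Delta(a)$. ∎

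For $I\subseteq[p]$, the overcount caused by ignoring the overlaps of sniffers outside $I$ is

$$\rho(a,I)=\sum_k\Big[x_k(S_k(a)\cap I)+\sum_{i\in S_k(a)\setminus I}x_k(\{i\})\Big]-X(a).\tag{2}$$

A user heard by $u$ sniffers in $I$ and $v$ outside $I$ contributes $\mathbb I_{\{u>0\}}+v-\mathbb I_{\{u+v>0\}}$. This is zero if $u+v\le1$ and lies in $[0,v]$ otherwise. Hence

$$0\le\rho(a,I)\le\sum_{i\notin I}\delta_i(a).\tag{3}$$

## IV. An Elimination Policy with a Single Spanner Sweep

To see the idea, ignore factors depending on $p$ and $K$, and suppose that all remaining assignments have gap at most $\varepsilon$. A regret budget $\Lambda$ buys $\Lambda/\varepsilon$ plays of them, which gives accuracy $\sqrt{\varepsilon/\Lambda}$. It buys only $\Lambda$ plays of the spanners. For an event of probability at most $\varepsilon$, however, those plays give the same accuracy.

The policy has parameters $\Lambda\ge1$ and $J\ge0$. Put $\ell=\ln\big((4K)^pn^2\big)$ and $\varepsilon_j=\Lambda^{-1+2^{-j}}$, so that

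$$\varepsilon_{j+1}^2=\varepsilon_j/\Lambda,\qquad \varepsilon_j\ge1/\Lambda.\tag{4}$$

It first plays each spanner for $m=\lceil100p^2\ell\Lambda\rceil$ consecutive slots. Combining the $t$-th observations of the $K$ spanners gives a synthetic slot in which every channel has its correct marginal law. A tilde denotes the average over these $m$ synthetic slots. Let $\mathcal A_1$ consist of the assignments whose $\tilde X$ is within $2\varepsilon_1$ of the maximum.

Epoch $j=1,\dots,J$ has four steps.

1. **Locate the substantial overlaps.** Let
$$T_k=\{i:\ a_i=k\text{ and }\tilde\delta_i(a)>5\varepsilon_j\text{ for some }a\in\mathcal A_j\}.$$
If some sniffer lies in more than $p$ of these sets, keep the current assignment until the horizon. Otherwise let $\mathcal C$ consist of the components $(k,B)$ that are observed by some member of $\mathcal A_j$ and satisfy either $|B|=1$, or $B\subseteq T_k$ and $|B|\le d$.

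2. **Choose a distribution $\pi$ on $\mathcal A_j$.** Write $\pi(c)$ for the probability of observing $c$. The *cover design* is uniform on an inclusion-minimal subset of $\mathcal A_j$ that observes all of $\mathcal C$. The *weighted design* maximizes $\sum_{c\in\mathcal C}\gamma_c\ln\pi(c)$, with the weights given in Appendix B.

3. **Estimate.** Play each assignment in the support of $\pi$ in one block. For $a\in\mathcal A_j$, let $I_a=\{i:i\in T_{a_i}\}$. Estimate the mean of $X(a)+\rho(a,I_a)$ from these blocks as in Appendix B, and subtract $\tilde\rho(a,I_a)$.

4. **Eliminate.** Let $\mathcal A_{j+1}$ consist of the members of $\mathcal A_j$ whose estimates are within $2\varepsilon_{j+1}$ of the largest.

After the last epoch, the policy plays one member of $\mathcal A_{J+1}$ until the horizon.

*Theorem 2:* For suitable $\Lambda$, the following hold on every instance.

(a) With the cover design, the policy makes at most $K+JW$ switches. For fixed $J$ it has $R_n=O(n^{\alpha_{J+1}}\log n)$. For $J=\lceil\log_2\log_2n\rceil$ it has $R_n=O(\sqrt{n\log n}\,\log\log n)$. The constants may depend on $p$ and $K$, and in the first bound on $J$.

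(b) With the weighted design and $J=\lceil\log_2\log_2n\rceil$, the policy makes at most $K+J(dW+1)$ switches. There is an absolute constant $C$ such that, for $n\ge(2^pK)^C$,

$$R_n\le C\sqrt{\Gamma n\log n}\,\log\log n.$$

*Proof.* The full argument is in Appendix B. Lemma 1 gives $\sum_k|T_k|\le p\min\{p,K\}$. A minimal cover yields an antichain in $\mathcal C$, and such antichains have at most $W$ elements. The weighted design gives estimators with second moment $O(\Gamma)$. ∎

## V. Lower Bounds

*Theorem 3:* For every $p,K,d$ there are an integer $N\ge2$ and an instance $P_0$ such that the following hold, as $n\to\infty$, for any sequence of policies.

(a) If the worst-case regret is $O(n^\alpha)$ with $\alpha<\alpha_r$, where $r\ge1$ is fixed, then the expected number of switches on $P_0$ is at least $r(N-1)-o(1)$.

(b) If the worst-case regret is at most $\sqrt n(\log n)^{O(1)}$, then this number is at least $(N-1-o(1))\log_2\log_2n$.

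One can take $N=\Omega(W/d)$ in all cases, and $N=\Omega_\eta(W)$ if $d\le p^{1-\eta}$. If $K\ge p$, one can take $N\ge p(K-p+1)$. If $K=2$ and $p=d$ is odd, one can take $N=W$.

*Proof.* Appendix C constructs instances with $N$ classes of tied optimal assignments. Each class can be improved in a way that the other classes cannot detect, so a policy must keep returning to all of them. ∎

By Theorems 2(a) and 3(a), the regret exponent drops from $\alpha_r$ to $\alpha_{r+1}$ at a budget between $r(N-1)$ and $rW+K$ switches. The ratio $N/W$ tends to one when $K\to\infty$ with $p$ fixed. With two channels, odd $p$ and unrestricted overlap, two switches already give exponent $\alpha_1=2/3$. The least budget that gives any smaller exponent lies between $2\binom p{\lfloor p/2\rfloor}-1$ and $2\binom p{\lfloor p/2\rfloor}+2$.

*Theorem 4:* There is an absolute constant $C$ such that, for $n\ge(2^pK)^C$, the worst-case sampling regret of every policy is

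$$\Omega\Big(\big(\sqrt K+2^{d-o(d)}\big)\sqrt n\Big)\quad\text{if }p\ge d^2,$$

$$\Omega\Big(\big(\sqrt K+p^{-C}(5/4)^{p/2}\big)\sqrt n\Big)\quad\text{if }d=p.$$

The term $o(d)$ depends only on $d$.

*Proof.* See Appendix D. In the first construction, the optimal sets of sniffers on channel 1 are the graphs of low-degree polynomials. A small change in the probabilities of large audiences changes the payoff by $2^{d-o(d)}$ times as much. The compensating changes are hidden among small audiences shared by many graphs. ∎

In particular, take $p=d^2$, and let $K$ and $\log n$ be polynomial in $d$, with $n$ in the stated range. Theorems 2(b) and 4 then show that the minimax regret is $2^{(1+o(1))d}\sqrt n$.

## VI. Conclusion and Future Work

Once there are at least as many channels as sniffers, an additional channel costs only $p$ more switches per epoch, although it introduces up to $2^p-1$ parameters. We determined the order of the optimal number of switches for $d\le p^{1-\eta}$, and the exact exponential dependence of the sampling regret on $d$.

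Some gaps remain. For larger $d$ and general $K$, the switching bounds differ by a factor $O(d)$. With unrestricted overlap, the exponential base in $p$ of the squared regret is only located in $[5/4,4/3]$. We have not optimized the polynomial factors in $p$. The lower bounds use the absence of persistent user identities, and the policy, like that of [1], takes time exponential in $p$.

## Appendix A: Tail Probability and Divergence Bounds

We use three standard facts; see [5], [13].

*Lemma 5 (Bernstein):* Let $\tilde f$ be the average of $m$ i.i.d. variables in $[0,p]$ with mean $\bar f$. With probability at least $1-2e^{-\ell}$,

$$|\tilde f-\bar f|\le\sqrt{2p\bar f\ell/m}+p\ell/m.$$

*Lemma 6 (Median of means):* Consider $\lceil8\ell\rceil$ independent unbiased estimates of a number, each with variance at most $\varepsilon^2/16$. Their median has error at most $\varepsilon/2$ with probability at least $1-e^{-\ell}$.

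*Lemma 7 (Divergence decomposition and Pinsker):* Let $P$ and $P'$ be instances. Suppose that under $P$ a policy makes, in expectation, at most $s$ plays of assignments whose feedback laws differ under $P$ and $P'$. Then the two laws of its history, including its internal randomness, have total variation distance at most $\sqrt{s\,\mathrm{KL}(P\|P')/2}$.

## Appendix B: Proof of Theorem 2

Assume $\Lambda\ge4^p+dW+2$ and $J\le n$. Our final choices satisfy both conditions. For the analysis, let the policy finish all its epochs even if the horizon ends earlier.

### 1) Number of switches

Every epoch that passes Step 1 has

$$\sum_k|T_k|\le p\min\{p,K\}.\tag{5}$$

Order the components on each channel by inclusion. By the LYM inequality, an antichain of nonempty subsets of size at most $d$ in a $t$-set has at most $\max_{1\le b\le d}\binom tb$ members. For $1\le t\le p$ this is at most $tw/p$, since $\binom tb/t$ is nondecreasing in $t$. An antichain in $\mathcal C$ therefore has size at most

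$$\sum_k\big(p-|T_k|+|T_k|w/p\big)\le W.$$

Each member of a minimal cover observes a component that no other member observes. Choose one such component per member. These form an antichain, because observing $(k,B)$ entails observing all its nonempty subsets. So the cover design uses at most $W$ assignments.

The components of any one size also form an antichain, so $|\mathcal C|\le dW$. By Carathéodory's theorem, the weighted design can be chosen with at most $dW+1$ assignments. The sweep and the final commitment add at most $K$ switches. This proves both switching bounds.

### 2) Accuracy of the sweep

There are at most $(4K)^p$ functions $X(a)$, $\delta_i(a)$ and $\rho(a,I)$. Each takes values in $[0,p]$. Each is a sum of single-channel terms, so it has its correct mean on a synthetic slot. By Lemma 5, outside an event of probability $O(n^{-2})$, all of them satisfy

$$|\tilde f-\mathbb Ef|\le\sqrt{\frac{\mathbb Ef}{50p\Lambda}}+\frac1{100\Lambda}.\tag{6}$$

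Since $m\ge4^p\ell$, Hoeffding's inequality also gives

$$\theta_c\le\tilde\theta_c+2^{-p}\quad\text{for all }c\tag{7}$$

outside an event of probability $O(n^{-2})$. Assume (6) and (7) from now on.

We prove by induction that $\mathcal A_j$ contains an optimal assignment and that all its gaps are at most $4\varepsilon_j$. For $j=1$ this follows because (6) gives $|\tilde X(a)-\mu(a)|\le\varepsilon_1$.

Suppose it holds for $j$. By (4) and (6),

$$\mathbb E\delta_i(a)\le4\varepsilon_j\ \Rightarrow\ \tilde\delta_i(a)\le5\varepsilon_j\ \Rightarrow\ \mathbb E\delta_i(a)\le10\varepsilon_j.$$

The first implication and Lemma 1 show that $i\in T_k$ only if $k$ is among the first $p$ channels of $i$. Thus the policy passes Step 1. The second implication and (3) give $\mathbb E\rho(a,I_a)\le10p\varepsilon_j$ for $a\in\mathcal A_j$. Since (6) holds for all sets $I$ at once,

$$|\tilde\rho(a,I_a)-\mathbb E\rho(a,I_a)|\le\sqrt{\frac{\varepsilon_j}{5\Lambda}}+\frac1{100\Lambda}\le\frac{\varepsilon_{j+1}}2.\tag{8}$$

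Here and below, expectations refer to a fresh slot, with the past held fixed.

### 3) Weights

Let $\mathcal C(a)$ be the set of components in $\mathcal C$ observed by $a\in\mathcal A_j$. We construct an expansion

$$X(a)+\rho(a,I_a)=\sum_{c\in\mathcal C(a)}\phi_{a,c}V_c,$$

where $V_c$ is known whenever $c$ is observed. We also construct weights $\gamma_c>0$ such that, for all real numbers $y_c$,

$$\mathbb E\Big(\sum_{c\in\mathcal C(a)}\phi_{a,c}V_cy_c\Big)^2\le\sum_{c\in\mathcal C(a)}\gamma_cy_c^2,\qquad\sum_{c\in\mathcal C}\gamma_c\le2\Gamma.\tag{9}$$

*Case $d<p$.* Apply (1) to the bracket in (2), so that $V_c=Y_c$ and $\phi_{a,c}=\pm1$. Give singleton components weight $2p$, and give the others weight $p2^d(\tilde\theta_c+2^{-p})$.

Audiences on one channel are disjoint and have size at most $d$. Hence in any slot a set $S$ has at most $|S|2^{d-1}$ subsets $B$ with $|B|\ge2$ and $Y_{k,B}=1$. The sum in (9) thus has $p$ singleton terms and at most $p2^{d-1}$ other nonzero terms. Apply $(u+v)^2\le2u^2+2v^2$ to these two parts, then Cauchy–Schwarz to each, and then (7). This gives the first inequality in (9).

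The same count on the synthetic slots, together with (5), gives

$$\sum_c\gamma_c\le2p^2K+p2^d\big(p^22^{d-1}+p^2\big)\le2\Gamma.$$

*Case $d=p$.* Fix a channel $k$. Let $\sigma_{ii'}=-1$ if $i$ and $i'$ hear the same user there, and $\sigma_{ii'}=1$ otherwise. Counting each user at the first sniffer that hears it gives

$$x_k(S)=\sum_{i\in S}Y_{k,\{i\}}\prod_{i'\in S,\ i'<i}\frac{1+\sigma_{ii'}}2.$$

Expand these products in each term of the bracket in (2). For $i=\max B$, the resulting variable is

$$V_{k,B}=Y_{k,\{i\}}\prod_{i'\in B\setminus\{i\}}\sigma_{ii'}\in[-1,1].$$

Its coefficient is $2^{-s}$, where $s$ is the number of elements of $S$ below $i$. Since $4^{-s}\sum_b\binom sb3^b=1$, each sniffer contributes one to $\sum_c\phi_{a,c}^23^{|B|-1}$, and this sum equals $p$. Cauchy–Schwarz now gives the first inequality in (9) with $\gamma_{k,B}=p3^{1-|B|}$. By convexity and (5),

$$\sum_c\gamma_c\le p^2K+3p\sum_k\big((4/3)^{|T_k|}-1\big)\le p^2K+3p^2(4/3)^p\le2\Gamma.$$

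### 4) The estimator

Set $\Gamma'=\Gamma$ for the weighted design and $\Gamma'=W\Gamma$ for the cover design. Both designs satisfy

$$\sum_{c\in\mathcal C(a)}\gamma_c/\pi(c)\le2\Gamma'\qquad(a\in\mathcal A_j).\tag{10}$$

For the cover design this follows from $\pi(c)\ge1/W$. For the weighted design, every $\pi(c)$ is positive. The derivative of the objective toward the point mass at $a$ is $\sum_{c\in\mathcal C(a)}\gamma_c/\pi(c)-\sum_c\gamma_c$, and it is nonpositive at the maximum.

From a slot in which $a'$ is played, form

$$Z_{a,a'}=\sum_{c\in\mathcal C(a)\cap\mathcal C(a')}\phi_{a,c}V_c/\pi(c).$$

Let $\pi_{a'}$ be the mass of $a'$. By the expansion above, (9) and (10),

$$\sum_{a'}\pi_{a'}\mathbb EZ_{a,a'}=\mu(a)+\mathbb E\rho(a,I_a),\qquad\sum_{a'}\pi_{a'}\mathbb EZ_{a,a'}^2\le2\Gamma'.$$

Put $n_j=32\Gamma'/\varepsilon_{j+1}^2$. The block of $a'$ consists of $\lceil8\ell\rceil$ groups of $\lceil\pi_{a'}n_j\rceil$ slots. For each group index, average $Z_{a,a'}$ within that group and sum over $a'$ with weights $\pi_{a'}$. This gives $\lceil8\ell\rceil$ independent unbiased estimates, each with variance at most $2\Gamma'/n_j=\varepsilon_{j+1}^2/16$. Step 3 uses their median.

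By Lemma 6 and (8), all estimates of $\mu(a)$ have error at most $\varepsilon_{j+1}$, except with probability at most $K^pe^{-\ell}$. Step 4 then completes the induction. The total failure probability is $O(1/n)$.

### 5) Regret

The sweep costs at most $pKm=O(\Gamma\ell\Lambda)$. Epoch $j$ costs at most $4\varepsilon_j\lceil8\ell\rceil(n_j+dW+1)$, which is $O(\Gamma'\ell\Lambda)$ by (4). Failures contribute $O(p)$, and the final assignment costs at most $4n\varepsilon_{J+1}$. Hence

$$R_n=O\Big((J+1)\Gamma'\ell\Lambda+n\Lambda^{-1+2^{-J-1}}\Big).$$

For fixed $J$, take $\Lambda=n^{\alpha_{J+1}}$. For $J=\lceil\log_2\log_2n\rceil$, take $\Lambda=\sqrt{n/(\Gamma'\ell)}$, so that $\Lambda^{2^{-J-1}}\le2$. If $n\ge(2^pK)^C$ with $C$ large enough, both choices satisfy our assumption on $\Lambda$, and $\ell=O(\log n)$. ∎

## Appendix C: Proof of Theorem 3

All our hard instances have at most one active user per slot. Such a *single-user instance* is a distribution on pairs $(k,A)$ of a channel and an audience. All pairs $(k,\emptyset)$ are identified with silence. Payoffs lie in $[0,1]$.

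A *hard family of size $N\ge2$* consists of a single-user instance $P_0$, a partition of its optimal assignments into nonempty classes $\mathcal V_1,\dots,\mathcal V_N$, and signed measures $\nu_1,\dots,\nu_N$ of total mass zero on the support of $P_0$. We require that passing to $P_j=P_0+\Delta\nu_j$

- raises the mean payoff of every member of $\mathcal V_j$ by $\Delta$, and
- preserves the feedback law, and hence the mean payoff, of every other optimal assignment.

Let $g\in(0,1]$ be a lower bound on the positive gaps of $P_0$, and let $\chi=\max_j\sum\nu_j^2/P_0$. Call $\Delta>0$ *admissible* if $\Delta|\nu_j|\le P_0/2$ and $\Delta\|\nu_j\|_1\le g$ for all $j$. For admissible $\Delta$, every assignment outside $\mathcal V_j$ has gap at least $\Delta$ under $P_j$. Moreover,

$$\mathrm{KL}(P_0\|P_j)\le\sum(\Delta\nu_j)^2/P_j\le2\chi\Delta^2.\tag{11}$$

### 1) A hard family forces switches

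Let $R\ge\sqrt n$ bound the worst-case regret. Put $L=\ln n$, $\beta=L^2R$ and $\tau_r=\beta^{2-2^{-r}}$, so that $\tau_r=\beta\sqrt{\tau_{r-1}}$. Consider $r$ with

$$1\le r\le\log_2\log_2n-1,\qquad\tau_r\le n.\tag{12}$$

Then $\tau_r\ge2\tau_{r-1}$, and for large $n$ the interval $(\tau_{r-1},\tau_r]$ contains at least $\tau_r/4$ slots. Let $F$ be the event that class $j$ is never played in this interval.

Take $\Delta=1/(L\sqrt{\tau_{r-1}})$, which is admissible for large $n$. Under $P_j$,

$$R\ge\mathbb P_j(F)\,\Delta\tau_r/4=\mathbb P_j(F)\,LR/4,$$

so $\mathbb P_j(F)\le4/L$.

Modify the policy as follows. When it is first about to play class $j$ in the interval, or when the interval ends, it moves permanently to a fixed member of another class. The modified history, with the internal randomness, determines $F$. Under $P_0$ the modified policy plays class $j$ at most $\tau_{r-1}$ times, and it plays suboptimal assignments at most $R/g$ times in expectation. By Lemma 7, (11) and $R\le\tau_{r-1}$,

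$$\mathbb P_0(F)\le4/L+\Delta\sqrt{\chi(\tau_{r-1}+R/g)}=O(1/L),$$

uniformly in $r$. Each interval therefore contains at least $N-1-O(N/L)$ switches in expectation.

In part (a), condition (12) holds for the first $r$ intervals when $n$ is large. In part (b), $\beta^2/n$ is polylogarithmic in $n$, so (12) holds for all $r\le\log_2\log_2n-O(\log\log\log n)$. The intervals are disjoint, and both claims follow. It remains to construct large hard families.

### 2) Prescribing the optimal assignments

A *penalty* is an integer-valued function

$$\Psi(a)=\text{const}+\sum_ih_{i,a_i}+\sum_k\sum_{\{i,i'\}\subseteq S_k(a)}H_{k,ii'},\qquad H_{k,ii'}\ge0,$$

where the last sum runs over pairs of distinct sniffers.

*Lemma 8:* Given a penalty $\Psi$ and a single-user instance $Q$, there are $\lambda>0$ and a single-user instance $P_0=(1-\lambda)P_\Psi+\lambda Q$ with the following properties.

- The audiences of $P_\Psi$ have size at most two.
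- The optimal assignments of $P_0$ are those that maximize the $Q$-payoff among the minimizers of $\Psi$.
- Assignments that do not minimize $\Psi$ have gap at least $\lambda$.

If $K=2$ and the coefficients of $\Psi$ are polynomially bounded in $p$, then $\lambda\ge p^{-O(1)}$.

*Proof.* Give $(k,\{i,i'\})$ weight $H_{k,ii'}$. Give $(k,\{i\})$ weight $C_0-h_{i,k}-\sum_{i'}H_{k,ii'}$, with $C_0$ just large enough that these singleton weights are at least one. By (1), the weighted payoff is a constant minus $\Psi$. Normalizing gives an instance $P_\Psi$ with payoff $\text{const}-\kappa\Psi$, where $\kappa\le1$ is the reciprocal of the total weight. Take $\lambda=\kappa/4$. A non-minimizer of $\Psi$ then loses at least $(1-\lambda)\kappa-\lambda\ge\lambda$ against any minimizer. ∎

For a component $(k,B)$, let $\nu_{k,B}$ put mass $(-1)^{|A|+1}$ on $(k,A)$ for each $A\subseteq B$. If $B\subseteq S_k(a)$, adding $\Delta\nu_{k,B}$ raises the payoff of $a$ by $\Delta$. Otherwise the feedback law of $a$ is unchanged, because the masses cancel in pairs along an element of $B\setminus S_k(a)$.

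It therefore suffices to list $N$ components such that every optimal assignment observes exactly one of them, each is observed by some optimal assignment, and $Q$ gives positive mass to all their subsets.

### 3) Constructions

Let $b=\min\{d,\lfloor p/2\rfloor\}$, so that $w=\binom pb$. In each construction, $Q$ has the same payoff on all minimizers of $\Psi$.

*(i) One channel.* Let $\Psi=(|S_1(a)|-b)^2$, and let $Q$ be uniform on the audiences of size at most $b$ on channel 1. The components $(1,B)$ with $|B|=b$ give $N=w\ge2$.

*(ii) Two channels, $p=d$ odd.* Let $\Psi=(2|S_1(a)|-p)^2$. Let $Q$ choose a uniform channel and a uniform subset of $[p]$. The components of size $(p+1)/2$ give $N=2w=W$.

*(iii) Many channels, $K\ge p$.* Call channels $p,\dots,K$ poor. Let $\Psi$ be the number of sniffers on poor channels plus twice the number of pairs sharing a channel. Its minimizers use distinct channels and put exactly one sniffer on a poor channel. Let $Q$ be uniform on silence and all singleton outcomes. The singleton components on poor channels give $N=p(K-p+1)$.

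*(iv) Guarded channels.* Choose $1\le K_0\le K-1$ and $s\ge1$ with $sK_0\le p-1$. Designate one sniffer as the *token*. Among the others, choose disjoint sets $G_1,\dots,G_{K_0}$ of size $s$. Let $O_k$ consist of the sniffers that are neither the token nor in $G_k$. Use sufficiently large penalties to enforce three rules:

- The token uses a channel in $[K_0]$.
- All other sniffers use channels in $[K_0+1]$.
- A member of $G_k$ placed on channel $k$ is alone there. We then call $k$ *guarded*.

Add the penalty

$$\sum_{k\le K_0}\Big[\big(|S_k(a)\cap O_k|-b\big)^2-(b^2+1)\,|S_k(a)\cap G_k|\Big].$$

A guarded channel contributes $-1$. An unguarded channel contributes at least zero, with equality exactly when it holds $b$ members of $O_k$. The token's channel is unguarded.

Call $(k,B)$ *feasible* if $k\le K_0$, $B\subseteq O_k$, $|B|=b$, and $B$ contains no whole set $G_{k'}$. If feasible pairs exist, the minimum of the added penalty is $1-K_0$. A minimizer puts the token and $B$ on channel $k$ for a feasible pair $(k,B)$, guards the other channels of $[K_0]$, and puts the remaining sniffers on channel $K_0+1$.

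Let $Q$ choose a uniform $k\le K_0$ and a uniform subset of $O_k$ of size at most $b$. The feasible pairs form the required list. A union bound over a uniformly random $b$-subset of $[p]$ gives

$$N\ge K_0w\big(1-(s+1)b/p-K_0(b/p)^s\big).\tag{13}$$

If $d\le p^{1-\eta}$, take $s=\lceil2/\eta\rceil$ and $K_0=\min\{K-1,\lfloor(p-1)/s\rfloor\}$. For $p$ large in terms of $\eta$, the last factor in (13) is at least $1/2$. Hence $N=\Omega_\eta(\min\{p,K\}w)$. For the remaining bounded values of $p$, construction (i) gives the same conclusion.

For arbitrary $d$, use (i) if $b>p/8$. Otherwise take $s=1$ and $K_0=\min\{K-1,\lfloor p/(4b)\rfloor\}$, so that the last factor in (13) is again at least $1/2$. Both cases give $N=\Omega(\min\{p,K\}w/d)$.

Finally, $W\le pK+\min\{p,K\}w$. If $K\ge2p$, construction (iii) has $N\ge pK/2$. If $K<2p$, then $pK\le2\min\{p,K\}w$. Taking the largest available family proves the theorem. ∎

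## Appendix D: Proof of Theorem 4

Adding sniffers that hear nothing cannot help a policy. Nor can adding silent channels: a sniffer on such a channel can be moved to channel 2 and its observations ignored, without lowering the payoff. A single useful sniffer faces a $K$-armed Bernoulli bandit, whose minimax regret is $\Omega(\sqrt{Kn})$ for $n\ge K$ [17]. It therefore suffices to prove the exponential terms with $K=2$ and $d$ large.

*Lemma 9:* Given a hard family, suppose that $\Delta=\sqrt{N/(32\chi n)}$ is admissible. Then the worst-case regret $R$ of every policy satisfies

$$R\ge\min\Big\{\frac{gn}N,\ \frac1{23}\sqrt{\frac{Nn}\chi}\Big\}.$$

*Proof.* Suppose $R\le gn/N$. Under $P_0$, suboptimal assignments are played at most $n/N$ times in expectation, and so is some class $j$. By Lemma 7 and (11), the histories under $P_0$ and $P_j$ have total variation distance at most $1/4$. Under $P_j$, the expected number of plays outside $\mathcal V_j$ is thus at least $n(1-1/N-1/4)\ge n/4$. Each costs at least $\Delta$. ∎

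Note that $\chi\ge\|\nu_j\|_1^2\ge1$. In both families below, $N$, $1/g$ and $\max|\nu_j|/P_0$ are $2^{O(p)}$. So for $n\ge2^{Cp}$, the value of $\Delta$ is admissible and the regret is $\Omega(\sqrt{Nn/\chi})$.

### 1) Bounded overlap

Let $q$ be the largest prime at most $d$, so that $q=d-o(d)$. Use the sniffers $\mathbb F_q\times\mathbb F_q$, arranged in columns by their first coordinate. Put

$$h=2\lfloor q/4\rfloor,\qquad u=\lceil4q/\log_2q\rceil,\qquad\mathcal Z=\{0,\dots,h-u-1\}\cup\{q-u,\dots,q\}.$$

Thus $h$ is even and $|\mathcal Z|=h+1$. For each of the $N=q^h$ polynomials $f$ of degree less than $h$, let $A_f$ be its graph. Two distinct graphs share at most $h-1$ points.

Let $\Psi$ be the sum, over columns, of $(|S_1(a)\cap\text{column}|-1)^2$. Its minimizers put a transversal of the columns on channel 1. Let $Q$ choose $f$ and $z\in\mathcal Z$ uniformly, and activate on channel 1 a uniform $z$-subset of $A_f$. Take $P_0$ from Lemma 8.

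*The optimal transversals are exactly the graphs.* Fix a transversal $S$, and condition on the $z$ columns chosen by $Q$. Let $t$ be the number of these columns in which $A_f$ meets $S$. Since $h$ is even,

$$\mathbb I_{\{t\ge1\}}=\sum_{b=1}^h(-1)^{b+1}\binom tb+\mathbb I_{\{t\ge h\}}\binom th\Big(1-\frac ht\Big),$$

where the last term is zero for $t<h$. For $b\le h$ we have $\mathbb E\binom tb=\binom zbq^{-b}$, whatever $S$ is. The last term vanishes if $z\le h$. If $z>h$, its mean is at most $\binom zhq^{-h}(1-h/z)$. Equality holds when $S$ is a graph, since then $t\ge h$ implies $t=z$.

If $S$ is not one of the graphs and $z=q$, then always $t\le q-1$, and the mean falls short by at least $q^{-h-2}$. This proves the claim, with $g=2^{-O(q\log q)}$. Each graph forms its own class.

*Perturbations.* For $z\in\mathcal Z$, let $\omega_z=\prod_{z'\in\mathcal Z\setminus\{z\}}(z-z')^{-1}$. These are the weights of a divided difference of order $h$, so they annihilate all real polynomials of degree less than $h$. Define

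$$\nu_f(1,A)=-\frac{\omega_z}{\omega_0\binom qz}\qquad(A\subseteq A_f,\ |A|=z\in\mathcal Z),$$

and let $\nu_f$ vanish elsewhere. For $B\subseteq A_f$ of size $b<h$,

$$\sum_{A\supseteq B}\nu_f(1,A)=-\frac1{\omega_0\binom qb}\sum_z\omega_z\binom zb=0.$$

With $b=0$, this says that $\nu_f$ has total mass zero. It also shows that $\nu_f$ changes no parameter $\theta_c$ observed by another graph. By inclusion–exclusion, the feedback law of that graph is unchanged. The payoff of $A_f$ rises at rate $-\nu_f(1,\emptyset)=1$. We thus have a hard family.

*Divergence.* A $z$-subset of $A_f$, with $z\in\mathcal Z$, has $Q$-probability $q^{-\min\{z,h\}}\big/\big((h+1)\binom qz\big)$. Hence

$$\chi\le\frac{h+1}\lambda\sum_{z\in\mathcal Z}\Big(\frac{\omega_z}{\omega_0}\Big)^2q^{\min\{z,h\}}.\tag{14}$$

For $z<h-u$ and large $q$,

$$\Big|\frac{\omega_z}{\omega_0}\Big|=\binom{h-u-1}z\prod_{y=q-u}^q\frac y{y-z}\le2^{h+u+1}\le2^q.$$

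The corresponding term of the sum in (14) is at most $4^qq^{h-u}\le4^{-q}q^h$. For $z\ge q-u$,

$$\Big|\frac{\omega_z}{\omega_0}\Big|=\frac{(u+1)\binom u{q-z}\binom q{u+1}}{(h-u)\binom z{h-u}}\le\frac{q\,2^u\binom q{u+1}}{\binom{q-u}{h-u}}=2^{-q+o(q)},$$

because $u=o(q)$ and $h=q/2-O(1)$. Since $\lambda\ge q^{-O(1)}$, we obtain $N/\chi\ge4^{q-o(q)}$. Lemma 9 gives regret at least $2^{d-o(d)}\sqrt n$.

### 2) Unrestricted overlap

Choose $s$ to maximize $\binom ps4^{-s}$. The maximum is at least $(5/4)^p/(p+1)$, and $0<s<p$ for large $p$. Let $\Psi=(|S_1(a)|-s)^2$, and let $Q$ activate a uniform subset of $[p]$ on channel 1. The optimal assignments of $P_0$ correspond to the $N=\binom ps$ sets $S$ of size $s$. Put

$$\nu_S(1,A)=-2^{s-p}(-1)^{|A\cap S|}.$$

This measure has total mass zero and raises the payoff of $S$ at rate one. Every other $s$-set omits an element of $S$, so its feedback law is unchanged. Finally, $\chi\le4^s/\lambda$, and hence $N/\chi\ge p^{-O(1)}(5/4)^p$. Lemma 9 completes the proof. ∎

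## References

[1] T. Le, C. Szepesvári, and R. Zheng, "Sequential learning for multi-channel wireless network monitoring with channel switching costs," *IEEE Transactions on Signal Processing*, 2014.

[2] A. Chhetri, H. Nguyen, G. Scalosub, and R. Zheng, "On quality of monitoring for multi-channel wireless infrastructure networks," in *Proc. MobiHoc*, 2010.

[3] P. Arora, C. Szepesvári, and R. Zheng, "Sequential learning for optimal monitoring of multi-channel wireless networks," in *Proc. INFOCOM*, 2011.

[4] M. Li, D. Yang, J. Lin, M. Li, and J. Tang, "SpecWatch: A framework for adversarial spectrum monitoring with unknown statistics," arXiv:1710.05981, 2017.

[5] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[6] Y. Ruan, J. Yang, and Y. Zhou, "Linear bandits with limited adaptivity and learning distributional optimal design," in *Proc. STOC*, 2021.

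[7] N. Cesa-Bianchi, O. Dekel, and O. Shamir, "Online learning with switching costs and other adaptive adversaries," in *Proc. NIPS*, 2013.

[8] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg, "Batched bandit problems," *Annals of Statistics*, 2016.

[9] D. Simchi-Levi and Y. Xu, "Phase transitions in bandits with switching constraints," arXiv:1905.10825, 2019.

[10] K. Dong, Y. Li, Q. Zhang, and Y. Zhou, "Multinomial logit bandit with low switching cost," in *Proc. ICML*, 2020.

[11] R. Arora, T. V. Marinov, and M. Mohri, "Bandits with feedback graphs and switching costs," arXiv:1907.12189, 2019.

[12] N. Cesa-Bianchi, T. Cesari, R. Colomboni, E. Esposito, F. Fusco, and T. Koren, "The price of partial information with switching costs: A complete characterization for feedback graphs," arXiv:2606.03851, 2026.

[13] S. Bubeck, N. Cesa-Bianchi, and G. Lugosi, "Bandits with heavy tail," *IEEE Transactions on Information Theory*, 2013.

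[14] N. Linial and N. Nisan, "Approximate inclusion-exclusion," *Combinatorica*, 1990.

[15] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson, "Bounded indistinguishability and the complexity of recovering secrets," in *Proc. CRYPTO*, 2016.

[16] N. Nisan and A. Wigderson, "Hardness vs randomness," *Journal of Computer and System Sciences*, 1994.

[17] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM Journal on Computing*, 2002.
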